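# Phase Design for Strategic Open Pit Mine Planning: The Number of Phases Needed to Match Direct Block Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Open pit mines are scheduled on a few large phases, although scheduling individual blocks is less restrictive. We bound the value that this costs. We consider a cubic block model with a flat surface, a uniform convex slope requirement, and finitely many material types, whose locations may be uncertain. Capacity and blending constraints are constant over time, and total mining capacity is at most a constant multiple of the deposit. We show that every sufficiently fine model has a design with a bounded number of wide, convex phases whose bench-phase schedule is exactly feasible and comes within a normalized additive error $\delta$ of the best block schedule. The bound depends on neither the number of blocks nor the number of periods. It is doubly exponential in $1/\delta^2$ in general, singly exponential against block schedules of bounded sinking rate, and polynomial under a power-law variogram. Conversely, when the geology is uncertain, $\exp(\Omega(\delta^{-2/3}))$ phases can be necessary, whatever their shape. The results are asymptotic, and the constants are too large for direct use.

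**Keywords:** open pit mining • phase design • production scheduling • blending • minimum mining width

## 1. Introduction

A strategic plan for an open pit mine is built in two steps. The deposit is first divided into *phases*, which should be few, contiguous, and wide enough for the equipment. A schedule is then computed in which all blocks that share a phase and a bench are extracted together. Rivera Letelier et al. (2020) model both steps with mixed-integer programming. Their open pit phase design problem (OPPDP) schedules individual blocks, and their open pit production scheduling problem (OPPSP) schedules bench-phases. They solve real instances of each to near optimality.

The link between the two steps is manual. As those authors point out, OPPDP solutions need not yield usable phases, and it is unclear how to make them do so. A small optimality gap for the OPPSP therefore certifies a schedule only relative to the phases that an engineer has drawn. It does not bound the value given up by using phases at all.

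Turning every period of a block schedule into a phase gives as many phases as periods, and they may be thin and scattered. Merging periods causes a different problem. A block schedule can feed the plant by taking thin slices of a steep wall, so that each period blends material from the crest and the toe. A thick phase delivers its crest long before its toe. Cumulative production may barely change while the blend fails in every period. Without a stockpile, approximating the pits is not enough.

In this article, we show that a bounded number of wide, convex phases nevertheless suffices, under the assumptions of Section 2. Their shapes can be fixed without knowing prices, capacities, or blending targets. We also show that, under geological uncertainty, the number needed can be exponential in a power of the reciprocal error.

## 2. Formulating the Block and Bench-Phase Problems

### 2.1. Definitions and Notation

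Fix a constant $C_0\ge1$. Throughout, $C$ denotes a positive number that depends only on $C_0$ and may change from line to line.

The deposit is the cube $\Omega=(0,1)^2\times(0,1]$. A point $x=(u,z)$ has horizontal position $u$ and depth $z$, and $e_z$ is the downward unit vector. The cube is divided into $n^3$ equal blocks on $n$ benches.

The slope requirement is a compact convex set $\Gamma\subset\mathbb R^2$ lying between the discs of radii $1/C_0$ and $C_0$ about the origin. Let $\gamma(u)=\max_{\nu\in\Gamma}\langle\nu,u\rangle$. We write
$$x'\preceq x\quad\text{if}\quad z-z'\ge\gamma(u'-u).$$
Blocks are ordered as their centers are, and a *pit* is a set of blocks closed under taking predecessors. A disc $\Gamma$ gives circular cones. The $\ell_1$ and $\ell_\infty$ unit balls give the 1:9 and 1:5 patterns.

Each block has one of $R$ *material types*, such as grade classes. Let $f(x)\in\mathbb R^R$ be the unit vector indicating the type at $x$. The geology $f$ may be known, or random with an arbitrary distribution. Type densities are given by $q\in[1,C_0]^R$, and block weights are known: $\langle q,f\rangle$ is not random. Extraction is decided before $f$ is observed, and destinations are decided afterward.

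There are $T$ periods. Let $Q_i\in\mathbb R^R_+$ list the volumes of the types extracted in period $i$. The mining capacity constraint is $\langle q,Q_i\rangle\le U$, and we assume $0<TU\le C_0$. The net present value of a schedule is
$$\mathbb E\sum_{i=1}^T\beta_i\,v(Q_i),\qquad 1\ge\beta_1\ge\dots\ge\beta_T\ge0 .$$
Here $v$ is concave, $v(0)=0$, and $|v(Q)-v(Q')|\le\Lambda|Q-Q'|_1$. Since the deposit has unit volume, $\Lambda$ is the natural unit of value.

The function $v$ represents the choice of destinations:
$$v(Q)=\max\Big\{\sum_{r,d}p_{r,d}\,y_{r,d}\ :\ \sum_d y_{r,d}=Q_r\ \ \forall r,\quad Gy\le g,\quad y\ge0\Big\}.\tag{1}$$
The rows of $G$ can be any number of destination capacity and blending constraints, provided that sending everything to the dump is feasible. By LP duality, $v$ is then concave and Lipschitz, with $\Lambda$ depending only on $p$ and $G$.

### 2.2. Block Schedules (OPPDP)

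A *block schedule* $P$ is a sequence of pits $\emptyset=P_0\subseteq P_1\subseteq\dots\subseteq P_T$ that respects the mining capacity. Its value is $\mathrm{NPV}(P)$. It has *sinking rate* at most $B$ if no vertical column loses more than $Bn/T$ blocks in one period.

The surface of a pit $P_i$ is
$$h_{P_i}(u)=\max\Big\{0,\ \max_{b\in P_i}\big(z_b-\gamma(u-u_b)\big)\Big\},$$
where $(u_b,z_b)$ is the center of $b$. A block belongs to $P_i$ exactly when its center satisfies $z\le h_{P_i}(u)$. Every pit surface $h$ satisfies
$$h(u')\ge h(u)-\gamma(u'-u).\tag{2}$$
It is therefore $C_0$-Lipschitz, and within $C/n$ of the excavated depth at every $u$. Condition (2) is preserved by averaging surfaces and by adding constants.

### 2.3. Bench-Phase Schedules (OPPSP)

A *phase design* $\Phi$ is an ordered partition of the blocks whose initial unions are pits. It is *convex of width $\omega$* if it arises by assigning block centers to the parts of a partition of $\Omega$ into convex sets, and every nonempty horizontal section of every part contains a disc of radius $\omega$.

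A *cluster* is the intersection of a phase and a bench. In each period, all blocks of a cluster are extracted in the same proportion. One cluster precedes another if one of its blocks precedes a block of the other. We impose *partial integrality*: if a cluster has been started by the end of a period, then its predecessors have been finished by then. Let $\mathrm{OPT}(\Phi)$ be the optimal value.

Planners often also require the clusters of each bench to be extracted in phase order (Tolwinski 1998). All our results hold with or without this requirement.

### 2.4. Dispersion Variance

For a power of two $V\le1$, divide $\Omega$ into cubic *panels* of side $V$. Let $f_V(x)$ be the average of $f$ over the panel containing $x$. For $V'\le V$, the *dispersion variance* is
$$D^2(V'|V)=\mathbb E\int_\Omega|f_{V'}-f_V|_2^2\,dx .$$
Successive differences of panel averages are orthogonal, which is known as Krige's relation (Journel and Huijbregts 1978). Hence, for $V_0\ge V_1\ge\cdots$,
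$$\sum_jD^2(V_{j+1}|V_j)\le1.\tag{3}$$

## 3. Previous Work and Contributions of This Article

Phases are traditionally drawn from the nested pits of Lerchs and Grossmann (1965). Meagher et al. (2014) review the shortcomings of that approach. The work closest to ours is the following.

- Bai et al. (2018), Yarmuch et al. (2021), Nancel-Penard and Morales (2022), and Morales et al. (2024) give models and heuristics for pits or phases with geometric requirements such as width or connectivity.
- Ramazan et al. (2005) and Boland et al. (2009) aggregate blocks to reduce the size of the scheduling problem.
- Álvarez et al. (2011) model pits as Lipschitz surfaces, and Ekeland and Queyranne (2015) study the ultimate pit problem in the continuum.
- Ramazan and Dimitrakopoulos (2013) fix one extraction schedule for many geological scenarios, as we do.

To our knowledge, no earlier work bounds the loss from using phases, under per-period blending constraints, independently of $n$ and $T$. Our main result gives such a bound.

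**Theorem 1.** *Under the assumptions of Section 2.1, let $0<\delta\le1/2$, let $P$ be a block schedule, and define $K$ in any of the following ways.*

(a) *In general, $K=\exp\exp(CR/\delta^2)$.*

(b) *If $P$ has sinking rate at most $B$, where $B\ge1$, then $K=\exp\big(CR\,\delta^{-2}\log(BR/\delta)\big)$.*

(c) *If $D^2(V'|V)\le A\big(V^\alpha+(nV')^{-3}\big)$ for all $V'\le V$, where $A\ge1$ and $0<\alpha\le2$, then $K=(CAR/\delta)^{C/\alpha}$.*

*If $n\ge K^4$, there is a convex design $\Phi$ of width $1/K$, with at most $K$ phases, such that*
$$\mathrm{OPT}(\Phi)\ge\mathrm{NPV}(P)-\delta\Lambda .$$
*The partition can be chosen independently of $P$, $T$, $U$, $v$, and the discount factors. Only its order depends on them.*

Condition (c) holds for a variogram that is the sum of a nugget effect and a term of order $|x-x'|^\alpha$. Without some such condition, polynomially many phases do not suffice.

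**Theorem 2.** *Consider the 1:9 pattern, two material types of unit density, $v(Q)=\min\{Q_1,Q_2\}$, $TU=2$, and no discounting. For every $K\ge2$ there is $T=O(K^3)$ such that the following holds for every sufficiently large power of two $n$. There are a random geology and a block schedule $P$ of sinking rate at most $2$ for which every design $\Phi$ with at most $K$ phases, of any shape, satisfies*
$$\mathrm{OPT}(\Phi)\le\mathrm{NPV}(P)-\Omega\big((\log K)^{-3/2}\big).$$

Thus, for uncertain geology with fixed $R\ge2$ and benchmarks of bounded sinking rate, the worst-case number of phases is $\exp(\delta^{-\Theta(1)})$.

The proofs borrow three ideas. Random delays come from Leighton et al. (1994). Using (3) to find a range of scales with little variance is the energy argument behind regularity lemmas (see Tao 2006). The lower bound uses the observation underlying the diamond cuts of Zhu et al. (2006) and Rivera Letelier et al. (2020).

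The results have limits. They give no useful numerical bound for the four to seven phases used in practice. We do not model ramps or hard minimum production and flow-balance constraints. The sinking rate in (b) restricts only the benchmark. We also do not know whether the second exponential in (a) is needed, or whether polynomially many phases always suffice when the geology is known.

## 4. Constructing the Phases

We cut the deposit with evenly spaced planes in many admissible wall directions. The resulting cells are convex, but they taper. We remove the tapering by skipping the depths at which it occurs. Physically, each skip is a narrow berm.

Let $N$ and $1/a$ be positive integers, and let $\mathcal N=\Gamma\cap\frac1N\mathbb Z^2$. Let $\eta\le1/2$ satisfy $(1-\eta)\Gamma\subseteq\operatorname{conv}\mathcal N$. If $N\ge4C_0$, we can take $\eta=2C_0/N$, because $\Gamma$ contains the disc of radius $\eta/C_0$ about each point of $(1-\eta)\Gamma$.

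Put $L=\lceil3C_0^2N^2\rceil$ and $\omega=a^2/(4L^2)$. Call $y\in\mathbb R$ *bad* if $\operatorname{dist}(ky,a\mathbb Z)<\omega L$ for some $k\in\{1,\dots,L\}$, and *good* otherwise. The bad set is open. Within $[0,2]$, it consists of at most $3L^2/a$ intervals, of total length at most $4\omega L^2/a=a$.

For $z\in(0,1]$, let $\zeta(z)$ be the least $y$ such that the good part of $[0,y]$ has length $z$. Then $\zeta(z)$ is good, and $\zeta(z)-z$ is nondecreasing with values in $[0,a]$. A *slab* is the set of depths that $\zeta$ maps into one component of the good set. On each slab, $\zeta(z)-z$ is constant.

Label each point by its slab number, counted downward, and by the integers
$$\ell_\nu(x)=\Big\lfloor\frac{\zeta(z)+\langle\nu,u\rangle}{a}\Big\rfloor,\qquad\nu\in\mathcal N .$$
The phases are the classes of points with equal labels. Let $c(x)$ be the phase of $x$. Write $c'\le c$ if every label of $c'$ is at most the corresponding label of $c$.

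**Lemma 1.** *There are at most $CN^{10}/a^4$ phases. In any order extending $\le$, they form a convex design of width $a^2/(CN^4)$. Moreover, if $c(x')\le c(x)$, then $z-z'+2a\ge0$ and*
$$x'\preceq x+\big(2a+2\eta(z-z'+2a)\big)e_z.\tag{4}$$

**Proof.** There are at most $CN^4/a$ slabs. In each, the phases are cut out by at most $CN^2/a$ planes. This gives the count and convexity. If $x'\preceq x$, then $\zeta(z)-\zeta(z')\ge z-z'\ge0$, so $c(x')\le c(x)$. Initial unions are therefore pits.

If $c(x')\le c(x)$, then $\langle\nu,u'-u\rangle\le z-z'+2a$ for all $\nu\in\mathcal N$. Hence $(1-\eta)\gamma(u'-u)\le z-z'+2a$. Since $1/(1-\eta)\le1+2\eta$, this yields (4).

For the width, fix a nonempty section at depth $z$ and write $\zeta=\zeta(z)$. The section is defined by inequalities
$$\langle\alpha_j,u\rangle\ge b_j+\sigma_j\zeta,$$
where $\alpha_j\in\frac1N\mathbb Z^2\setminus\{0\}$, $|\alpha_j|\le C_0$, and $b_j\in a\mathbb Z$. Lower bounds on labels have $\sigma_j=-1$. Upper bounds have $\sigma_j=1$, and the sides of $\Omega$ have $\sigma_j=0$. The last two kinds are strict.

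Suppose that no $u$ satisfies all these inequalities with slack $\omega$. By Farkas' lemma, an extreme ray $m$ of the cone $\{m\ge0:\sum_jm_j\alpha_j=0\}$ satisfies $\sum_jm_j(b_j+\sigma_j\zeta+\omega)>0$. This ray has at most three nonzero entries. By Cramer's rule, we may take them integral with sum at most $L$.

Let $k=\sum_jm_j\sigma_j$ and $X=\sum_jm_jb_j+k\zeta$. Because the section is nonempty, $-\omega L<X\le0$. If $k\ne0$, then $\zeta$ is bad, which is false. If $k=0$, then $m$ uses a strict inequality, so $X$ is a negative multiple of $a$. This contradicts $\omega L<a$.

A point with slack $\omega$ therefore exists, and the disc of radius $\omega/(2C_0)$ about it lies in the section. □

## 5. Scheduling the Phases

### 5.1. A Simplified Case

If only cumulative production matters, the phases can be extracted one at a time.

**Lemma 2.** *For every block schedule $P$, the phases of Lemma 1 have a feasible schedule whose cumulative type volumes are within $C(a+\eta+1/n)$ of those of $P$, in the $\ell_1$ norm, at the end of every period.*

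**Proof.** Let $P'_i$ be the union of the phases $c$ such that all blocks of all phases $c'\le c$ lie in $P_i$. These sets are nested and closed downward under $\le$. We can therefore order the phases so that each $P'_i$ is an initial union.

We have $P'_i\subseteq P_i$. By (2) and (4), $P'_i$ contains every block whose center satisfies $z+C(a+\eta)\le h_{P_i}(u)$. Thus $P_i\setminus P'_i$ has volume at most $C(a+\eta+1/n)$.

Extract the phases in order, each from top to bottom. End period $i$ when the cumulative weight equals that of $P_i$. This respects the capacity. By then, we have extracted $P'_i$ and additional material of the same weight as $P_i\setminus P'_i$. □

**Corollary 1.** *For the 1:5 and 1:9 patterns with linear $v$, and for $n\ge1/a$, there is a convex design with $O(a^{-3})$ phases and width $\Omega(a^2)$ that loses $O(a\Lambda)$.*

**Proof.** Take $N=1$ and $\eta=0$. Each cube of side $a$ then meets $O(1)$ phases. Apply Lemma 2 and sum by parts. □

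For nonlinear $v$, Lemma 2 gives an error proportional to $T$. The next theorem removes that dependence.

**Theorem 3.** *Let $\varepsilon$, $s$, and $B$ be powers of two with $\varepsilon\le1/C$, $B\ge1$, and $Bs\le\varepsilon$. Let $\Phi_s$ be the design of Lemma 1 with $N=s^{-4}$ and $a=s^8$, which has at most $s^{-73}$ phases and width $s^{33}$. Let $n\ge s^{-228}$, and let $P$ be a block schedule. Suppose that $B\ge s^{-2/3}$ or that $P$ has sinking rate at most $B$. Then, for some order of the phases,*
$$\mathrm{OPT}(\Phi_s)\ge\mathrm{NPV}(P)-C\Lambda\sqrt R\,\big(\varepsilon+D(V'|V)\big),\qquad V=\frac{Bs}{\varepsilon},\quad V'=\frac{\varepsilon^4s}{B^2}.$$

If $T\le s^{-2}$, Lemma 2 bounds the loss by $C\Lambda Ts^4\le C\Lambda s^2$, which suffices. In Sections 5.2–5.5, we assume $T>s^{-2}$ and set
$$\lambda=\varepsilon s/B,\qquad\rho_1=\varepsilon^2/B,\qquad\rho_2=s^4 .$$
Note that $s^2\le\lambda\le s$, $\rho_1\ge s^2$, and $V'=\varepsilon\lambda\rho_1$.

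### 5.2. Smoothing the Block Schedule

We use continuous time, with period $i$ occupying $((i-1)/T,i/T]$. The production rate of $P$ is $Q(t)=TQ_{\lceil tT\rceil}$ on $(0,1]$ and zero elsewhere. Let $\varphi$ be the symmetric triangular probability density on $[0,s]$. Our target is the moving average $\bar Q=\varphi*Q$.

Let $h_t=h_{P_{\lfloor tT\rfloor}}$, where $P_i=\emptyset$ for $i<0$ and $P_i=P_T$ for $i>T$. We claim that
$$0\le h_t(u)-h_{t-s}(u)\le CBs\qquad\text{for all }t,u.\tag{5}$$
This is immediate under the sinking rate assumption. Otherwise, note that $h_t-h_{t-s}$ is nonnegative and $2C_0$-Lipschitz. If its maximum is $M$, its integral is at least $M^3/C$. The mining capacity bounds the integral by $Cs$. Hence $M\le Cs^{1/3}\le CBs$.

Let $\tau(x)=\inf\{t:z\le h_t(u)\}$, which may be infinite. We average the *surfaces* over time:
$$\bar h_t(u)=\int\varphi(t')\,h_{t-t'}(u)\,dt'+st .$$
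Each $\bar h_t$ satisfies (2), and
$$\partial_t\bar h_t(u)=s+w_u(t),\qquad w_u(t)=\int_0^1\varphi\big(t-\tau(u,z)\big)\,dz .$$
By (5), $0\le w_u\le CB$, and $w_u$ is $(CB/s)$-Lipschitz.

For any real $z$, let $\bar\tau(u,z)$ be the unique $t$ with $\bar h_t(u)=z$. By (2), $\bar\tau$ is nondecreasing along $\preceq$. It is $(1/s)$-Lipschitz in $z$, and hence $(C/s)$-Lipschitz in $x$. It is positive on $\Omega$.

### 5.3. Start Dates

All phases will sink at the same constant speed, so we need only one date for each. Define
$$M_c=\sup\{\bar\tau(x')+\lambda z':c(x')\le c\}.$$
This is nondecreasing in $c$. Since $2\eta/s\le\lambda$, relation (4) shows that $c(x')\le c(x)$ implies
$$\bar\tau(x')\le\bar\tau(x)+2a/s+\lambda(z-z'+2a).$$
Therefore
$$0\le M_{c(x)}-\bar\tau(x)-\lambda z\le4a/s.\tag{6}$$

Choose $\nu^*=(\kappa,0)\in\mathcal N$ with $1/(2C_0)\le\kappa\le1$. Put $z_c=a\ell_0(c)$ and $y_c=a\ell_{\nu^*}(c)-a\ell_0(c)$. For $x\in c$, these are within $a$ of $z$ and $\kappa u_1$, respectively.

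For $k=1,2$, let $\xi_k:\mathbb R\to[0,\lambda\rho_k]$ interpolate linearly between independent uniform values at the multiples of $\rho_k$. Both functions are $\lambda$-Lipschitz. Let $K'$ be the number of phases, and number them $j_c=0,\dots,K'-1$ consistently with $\le$. Let the offsets $o_c$ be uniform on $[0,1)$. All these random variables are independent of each other and of $f$. Set
$$\theta_c=M_c+2\lambda(2z_c+y_c)+\xi_1(y_c)+\xi_2(y_c)+\frac a{K'}(j_c+o_c).$$
If $c'<c$, then $|y_c-y_{c'}|\le(2z_c+y_c)-(2z_{c'}+y_{c'})$. It follows that $\theta_{c'}<\theta_c$.

Order the phases by $\theta_c$. Extract bench $k$ of phase $c$ at a uniform rate during
$$\big(\theta_c+\lambda(k-1)/n,\ \ \theta_c+\lambda k/n\big].$$
Every slope predecessor of a cluster lies on a higher bench of a phase $c'\le c$, so it is finished before the cluster starts.

The clusters of each bench are also extracted one after another in phase order, unless two dates differ by less than $\lambda/n$. Because of the offsets, this exception has probability at most $K'^3\lambda/(na)\le1/2$.

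### 5.4. The Composition of the Feed

Let $F(t)\in\mathbb R^R_+$ be the production rate of this schedule. For vector functions of time, write $\|F\|=\int_0^1|F(t)|_1\,dt$. We need two elementary facts.

**Lemma 3.** (a) *The densities of $\xi_k(y)+t$ and $\xi_k(y')+t'$ are at $L^1$ distance at most*
$$C\Big(\frac{|t-t'|}{\lambda\rho_k}+\frac{|y-y'|}{\rho_k}\Big).$$

(b) *Let $X=\sum_jX_j$, where the $X_j$ are random functions from $[0,1]$ to $[0,M]^R$. If $X_j$ and $X_{j'}$ are independent whenever $|j-j'|\ge2$, and $\mathbb E\|X\|\le1$, then $\mathbb E\|X-\mathbb EX\|\le\sqrt{3MR}$.*

**Proof.** (a) By the triangle inequality, we may assume that $y$ and $y'$ lie in the same half of an interpolation interval. Condition on the value at the farther endpoint. Both variables are then uniform on intervals of length at least $\lambda\rho_k/2$. The endpoints of these intervals differ by at most $|t-t'|+\lambda|y-y'|$.

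(b) For each coordinate $r$ and time $t$,
$$\operatorname{Var}X_r(t)\le3\sum_j\operatorname{Var}X_{j,r}(t)\le3M\,\mathbb EX_r(t).$$
Apply the Cauchy–Schwarz inequality over $r$ and $t$. □

**Lemma 4.** *Averaging over the dates and the geology,*
$$\mathbb E\|F-\bar Q\|\le C\sqrt R\,\big(\varepsilon+D(V'|V)\big).$$

**Proof.** Fix the geology, and let $d_f=\int_\Omega|f_{V'}-f_V|_1\,dx$. The mean of $d_f$ is at most $\sqrt R\,D(V'|V)$. It therefore suffices to bound the expectation over the dates by $C\sqrt R\,\varepsilon+2d_f$.

For a point $x$ in a block of phase $c$, put $S(x)=\theta_c+\lambda z$. Then $F$ is the density of the image of the vector measure $f\,dx$ under $S$. We compare $S$ with
$$S^*(x)=\bar\tau(x)+6\lambda z+\Xi(u),\qquad\Xi(u)=2\lambda\kappa u_1+\xi_1(\kappa u_1)+\xi_2(\kappa u_1)\in[0,C\lambda].$$
For a vector field $\psi$ on $\Omega$, extended by zero, let $F^*[\psi]$ be the density of the image of $\psi\,dx$ under $S^*$. Also define
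$$F^0[\psi](t)=\int_\Omega\psi(x)\,\varphi(t-\tau(x))\,dx .$$

*Step 1: Individual columns.* Define $Z_u(t)$ by $S^*(u,Z_u(t))=t$. Then
$$F^*[\psi](t)=\int\psi(u,Z_u(t))\,Z_u'(t)\,du .$$
With $t^*=t-\Xi(u)-6\lambda Z_u(t)$, we have
$$Z_u(t)=\bar h_{t^*}(u),\qquad Z_u'(t)=\frac{s+w_u(t^*)}{1+6\lambda(s+w_u(t^*))}.$$
For $t\in[0,1]$, the first equation gives $|Z_u(t)|\le2$, so $|t^*-t|\le C\lambda$. Consequently,
$$0\le Z_u'(t)\le CB,\qquad|Z_u'(t)-w_u(t)|\le s+C\lambda B^2+C\lambda B/s\le C\varepsilon.\tag{7}$$

If $\varphi(t-\tau(u,z))>0$, then both $z$ and $\bar h_t(u)-st$ lie in $[h_{t-s}(u),h_t(u)]$. By (5), $|Z_u(t)-z|\le CBs=C\varepsilon V$. Thus $f_V(u,Z_u(t))=f_V(u,z)$, unless $z$ is within $C\varepsilon V$ of a multiple of $V$. Such depths have measure at most $C\varepsilon$. Replacing $Z_u'$ by $w_u$ and inserting the integral that defines $w_u$, we obtain
$$\|F^*[f_V]-F^0[f_V]\|\le C\varepsilon\qquad\text{for every outcome of the dates}.\tag{8}$$

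*Step 2: The fine delays.* Let $\mathbb E_2$ average over $\xi_2$ and the offsets, with $\xi_1$ fixed. Let $X_j$ be the contribution to $F$ of the phases with $y_c\in[j\rho_2,(j+1)\rho_2)$. Nonadjacent contributions are independent.

The blocks contributing to $X_j$ lie in at most $C\rho_2n^2$ columns. At any time, each column has at most one active block, which contributes at rate $1/(\lambda n^2)$. Hence each coordinate of $X_j$ is at most $C\rho_2/\lambda\le Cs^2$. Lemma 3(b) gives
$$\mathbb E\|F-\mathbb E_2F\|\le Cs\sqrt R.\tag{9}$$

By (6), the quantities $S(x)-\xi_2(y_c)$ and $S^*(x)-\xi_2(\kappa u_1)$ differ by at most $Ca/s$. Neither depends on $\xi_2$. Applying Lemma 3(a) at each $x$ gives
$$\|\mathbb E_2F-\mathbb E_2F^*[f]\|\le C\Big(\frac a{s\lambda\rho_2}+\frac a{\rho_2}\Big)\le Cs.\tag{10}$$

*Step 3: The coarse delays.* Split $\mathbb E_2F^*[f]$ into the contributions of the strips $\kappa u_1\in[j\rho_1,(j+1)\rho_1)$. By (7), each has coordinates at most $CB\rho_1=C\varepsilon^2$. Nonadjacent contributions are again independent, so
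$$\mathbb E\big\|\mathbb E_2F^*[f]-\mathbb EF^*[f]\big\|\le C\varepsilon\sqrt R.\tag{11}$$

*Step 4: Variation within small panels.* Let $\pi_x$ be the density of $S^*(x)$, so that $\mathbb EF^*[\psi]=\int\psi(x)\pi_x\,dx$. Let $\hat\tau$ be $\bar\tau$ truncated to $[0,1]$. Replacing $\bar\tau$ by $\hat\tau$ does not change $\pi_x$ on $[0,1]$.

Take $x$ and $x'$ in one panel of side $V'$. Conditioning on $\xi_2$ and applying Lemma 3(a) to $\xi_1$ gives
$$\int_0^1|\pi_x-\pi_{x'}|\,dt\le C\,\frac{|\hat\tau(x)-\hat\tau(x')|+V'+\lambda\rho_2}{\lambda\rho_1}.$$
Because $\hat\tau$ is nondecreasing along $\preceq$,
$$|\hat\tau(x)-\hat\tau(x')|\le\hat\tau(x+CV'e_z)-\hat\tau(x-CV'e_z).$$
The right side integrates to at most $CV'$ along every vertical line. Averaging over $x'$ in the panel of $x$, and then integrating over $x$, yields
$$\|\mathbb EF^*[f-f_{V'}]\|\le C\Big(\frac{V'}{\lambda\rho_1}+\frac{\rho_2}{\rho_1}\Big)\le C\varepsilon .$$
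Taking the image of a measure cannot increase its total variation. Hence
$$\|\mathbb EF^*[f]-\mathbb EF^*[f_V]\|\le C\varepsilon+d_f.\tag{12}$$

*Step 5: Returning to the block schedule.* We have $F^0[\psi]=\varphi'*W_\psi$, where $W_\psi(t)=\int_{z\le h_t(u)}\psi\,dx$ and $\int|\varphi'|=4/s$.

Only panels cut by the Lipschitz surface $h_t$ contribute to $W_{f-f_{V'}}(t)$, so this vector has norm at most $CV'$. Also, $W_f(t)$ is within $C/n+C/T\le Cs^2$ of $\int_{-\infty}^tQ$. Therefore
$$\|F^0[f_V]-\bar Q\|\le d_f+CV'/s+Cs\le d_f+C\varepsilon.\tag{13}$$
Adding (8)–(13) proves the lemma. □

### 5.5. Restoring the Mining Capacity

**Proof of Theorem 3.** Let $e$ be three times the bound of Lemma 4. By Markov's inequality, we can fix dates that differ pairwise by at least $\lambda/n$ and satisfy $\mathbb E\|F-\bar Q\|\le e$. Expectations are now over the geology alone.

Let $\mu=TU$, and note that $\langle q,\bar Q\rangle\le\mu$. We slow the schedule whenever it exceeds this rate. Work planned for time $t$ is performed at time
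$$\chi(t)=\int_0^t\max\{1,\langle q,F(t')\rangle/\mu\}\,dt' .$$
This clock is not random, and $0\le\chi(t)-t\le C_0e/\mu$ on $[0,1]$. Stop at time $1$ and divide the result into periods. The schedule satisfies the mining capacity and partial integrality. Choosing destinations by (1) satisfies the remaining constraints.

Let $\tilde v(X)=Tv(X/T)$. Let $\beta(t)=\beta_{\lceil tT\rceil}$ on $(0,1]$ and $\beta(t)=0$ afterward. By Jensen's inequality within each period, the value of the schedule is at least
$$\begin{aligned}
\mathbb E\int_0^1\beta(\chi)\,\chi'\,\tilde v(F/\chi')\,dt
&\ge\mathbb E\int_0^1\beta(\chi)\,\tilde v(F)\,dt\\
&\ge\mathbb E\int_0^1\beta(\chi)\,\tilde v(\bar Q)\,dt-\Lambda e\\
&\ge\mathbb E\int_0^s\varphi(t')\int_0^1\beta\big(\chi(t+t')\big)\,\tilde v(Q(t))\,dt\,dt'-\Lambda e .
\end{aligned}$$
The first inequality uses concavity, $\tilde v(0)=0$, and $\chi'\ge1$. The second uses the Lipschitz bound. The third is Jensen's inequality for the moving average.

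Put $\Delta=s+C_0e/\mu$. Then $\beta(t+\Delta)\le\beta(\chi(t+t'))\le\beta(t)$. Moreover,
$$\int_0^1\big(\beta(t)-\beta(t+\Delta)\big)\,dt\le\Delta,\qquad|\tilde v(Q(t))|\le\Lambda\mu .$$
Since $\mathrm{NPV}(P)=\mathbb E\int_0^1\beta\,\tilde v(Q)\,dt$, the loss is at most $\Lambda\mu\Delta+\Lambda e\le C\Lambda(s+e)$. □

### 5.6. Choosing the Scale

**Proof of Theorem 1.** Let $\varepsilon_0$ be the largest power of two not exceeding $\delta/(C\sqrt R)$, with $C$ sufficiently large. It suffices to apply Theorem 3 with $\varepsilon\le\varepsilon_0$ and $D(V'|V)\le\varepsilon_0$.

(a) The choice $s=\varepsilon^6$ and $B=\varepsilon^{-4}$ is allowed for every $P$. It gives $V=\varepsilon$ and $V'=\varepsilon^{18}$. Let $\varepsilon_{j+1}=\varepsilon_j^{18}$. By (3), some $j<\varepsilon_0^{-2}$ satisfies $D(\varepsilon_{j+1}|\varepsilon_j)\le\varepsilon_0$. With $\varepsilon=\varepsilon_j$, we obtain $\log\log(1/s)\le CR/\delta^2$.

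(b) Round $B$ up to a power of two, take $\varepsilon=\varepsilon_0$, and let $V_j=(\varepsilon^5/B^3)^j$. By (3), some $j<\varepsilon^{-2}$ satisfies $D(V_{j+1}|V_j)\le\varepsilon$. The choice $s=\varepsilon V_j/B$ gives $V=V_j$ and $V'=V_{j+1}$. Here $\log(1/s)\le CR\,\delta^{-2}\log(BR/\delta)$.

(c) Take $s=\varepsilon^6$ and $B=\varepsilon^{-4}$ as in (a). For $n\ge s^{-228}$, the hypothesis gives $D^2(\varepsilon^{18}|\varepsilon)\le2A\varepsilon^\alpha$. Let $\varepsilon$ be the largest power of two not exceeding $(\varepsilon_0^2/(2A))^{1/\alpha}$.

In each case $s^{-73}\le K$. The width is therefore at least $1/K$, and $n\ge K^4$ implies $n\ge s^{-228}$. The choice of $s$ uses only the stated parameters and the dispersion variances. □

## 6. A Lower Bound on the Number of Phases

We construct a deposit in which the crest and the toe of each steep wall blend perfectly. Any lag between them spoils the blend, whatever the scale of the lag. The value function $\min\{Q_1,Q_2\}$ is the case of (1) with a free dump and a plant that requires equal amounts of two types.

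**Proof of Theorem 2.** Let $J$ be the least odd integer with $2^J\ge512K$. Put $\Delta=2^{-J}$, $T=(16/\Delta)^3$, and $U=2/T$. Index blocks by $b\in\{1,\dots,n\}^3$, with $b_3$ the bench, and let $p(b)=(b_1+b_3)/n$.

Among the blocks with $b_2\le n/8$ and $1/2<p(b)\le3/4$, let $X^+$ contain those with $b_3\le n/8$. Let $X^-$ contain those with $3n/8<b_3\le n/2$. Each set has volume $1/256$, and the two have equally many blocks on each level set of $p$.

Represent the types by signs. Give each dyadic interval $I=(k2^{-j},(k+1)2^{-j}]\subseteq(0,1]$, for $1\le j\le J$, an independent fair sign $\sigma_I$. Let $m(p)$ be the majority of the $J$ signs whose intervals contain $p$. A block of $X^\pm$ has type $\pm m(p(b))$. All other blocks have independent fair signs.

For any schedule, let $E_i$ be the signed volume extracted in period $i$, and let $W$ be the volume never extracted. Its value is
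$$\frac12\Big(1-W-\sum_i\mathbb E|E_i|\Big).\tag{14}$$

*The block schedule.* Let $P_i=\{b:p(b)\le2i/T\}$. These sets are pits, and they define a feasible schedule of sinking rate at most $2$. The contributions of $X^+$ and $X^-$ cancel in every period. Hence $\mathbb E|E_i|\le n^{-3/2}$, and $\mathrm{NPV}(P)\to1/2$ as $n\to\infty$.

*The crest must lead the toe.* Consider any bench-phase schedule with at most $K$ phases. Suppose that $b'\in X^+$ and $b\in X^-$ are both worked in period $i$, and that $p(b)-p(b')>\Delta$. Then
$$\max\{|b_1-b_1'|,\ |b_2-b_2'|\}\le b_3-b_3'-\Delta n .$$
Every block within $\Delta n/4$ of their midpoint, in each coordinate, therefore lies strictly between them in the precedence order. By partial integrality, all such blocks are extracted entirely in period $i$. Their volume is at least $(\Delta/8)^3>U$, a contradiction.

Let $p_i$ be the least value of $p$ on the blocks of $X^+$ worked in period $i$, or $3/4$ if there are none. Let $H_i$ be the union of the dyadic interval of length $\Delta$ containing $p_i$ and the next such interval. Among the blocks of $X^+\cup X^-$ worked in that period, those to the left of $H_i$ belong to $X^-$. Those to the right belong to $X^+$.

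*Material outside $H_i$ is unbalanced.* Let $W_i$ be the volume extracted in period $i$ from blocks of $X^+\cup X^-$ with $p\notin H_i$. The set $(0,1]\setminus H_i$ is a union of at most $2J$ of our dyadic intervals. One of them, $I$, carries volume at least $W_i/(2J)$, all from $X^+$ or all from $X^-$.

For $p\notin I$, the sign $\sigma_I$ is independent of $m(p)$. For $p\in I$,
$$\mathbb E[\sigma_I\,m(p)]=2^{-(J-1)}\binom{J-1}{(J-1)/2}\ge(2J)^{-1/2}.$$
Therefore
$$\mathbb E|E_i|\ge\big|\mathbb E[\sigma_IE_i]\big|\ge(2J)^{-3/2}\,W_i.\tag{15}$$

*Little material lies inside $H_i$.* A cluster lies on one bench, so its blocks with $p\in H_i$ have volume at most $2\Delta/n$. All its blocks are extracted in the same proportion, and these proportions sum to at most one over the periods. There are at most $Kn$ clusters. The volume extracted inside $H_i$, summed over $i$, is thus at most $2\Delta K\le1/256$.

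Since $X^+\cup X^-$ has volume $1/128$, we obtain $W+\sum_iW_i\ge1/256$. By (14) and (15),
$$\mathrm{OPT}(\Phi)\le\frac12-\frac1{512\,(2J)^{3/2}} .$$
As $J=O(\log K)$ and $T=O(K^3)$, the theorem follows for large $n$. □
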